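\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcounter{remark}
\newenvironment{remark}{\refstepcounter{remark}\par\medskip\noindent{\bf Remark \theremark}\ }{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wto}{\rightharpoonup}

\title{On an Order Barrier for Discrete-Time Approximations to Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Frutos, Gat\'on and Novo proved that, for a large discount rate, uniformly
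Lipschitz Markovian equilibria of the Euler discretization of a differential game
are $\epsilon$-Nash equilibria with $\epsilon=O(h)$, where $h$ is the time step.
In this paper we show that a better integrator does not improve this order. We
consider all local, $C^1$-consistent one-step schemes with deterministic
transitions, simultaneous moves and finitely many controls per step. They include
Runge--Kutta methods with positive weights and exact integration, and they reach
any order on smooth, strongly concave one-player problems. For each such scheme
there is a $C^\infty$ two-player game in the plane whose uniformly Lipschitz
discrete equilibria all have $\epsilon\ge c_0h$ for small $h$, with $c_0>0$
independent of the scheme. First order is also the limit for value functions and
for strategies. These last two bounds persist for payoffs that are strongly
concave in each player's own control, and in that case the bound for $\epsilon$
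is $c_0h^2$. The standard schemes attain all these orders on our examples.
\end{abstract}

\section{Introduction}

Markovian Nash equilibria of differential games \cite{Basar}, \cite{Dockner} can
seldom be found in closed form. A common way to compute them is to replace the
game by a discrete-time game with a small step $h$ and to solve its Bellman
equations. This semi-Lagrangian approach was studied experimentally in
\cite{CCF} and applied to transboundary pollution in \cite{FM}. For stochastic
games, Markov chain approximations were analyzed in \cite{Kushner}. The work
closest to ours is that of de Frutos, Gat\'on and Novo \cite{FGN}. They use
Euler's method and the rectangle rule, and they assume that the discrete equilibria
and the deviations are Lipschitz uniformly in $h$. For a large discount rate they
prove that the discrete equilibria are $\epsilon$-Nash equilibria of the
differential game with $\epsilon=O(h)$, see \cite[Theorem 4]{FGN}.

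Since Euler's method has order one, it is natural to expect a better bound from a
better integrator. This is what happens with one player. Falcone and Ferretti
\cite{FF} obtained high-order semi-Lagrangian schemes from one-step methods with
several controls per step, and Hager \cite{Hager} derived order conditions for
Runge--Kutta discretizations of control problems. With several players, it is known
that sampled-data equilibria depend on the length of the period during which the
players are committed to their actions \cite{SC}, \cite{RS}. This leaves open
whether the effect can be cancelled by a suitable design of the discrete dynamics
and payoffs. We know of no earlier lower bound that covers such designs.

Our aim is to prove that the effect cannot be cancelled by local means. We allow
any finite-dimensional space of controls within a step. We also allow arbitrary
$C^1$ corrections of order $h$ to the dynamics, to the payoffs, and to the rule that
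turns a discrete equilibrium into a feedback strategy, provided that they are
computed from the data near the current state. Transitions are deterministic and
moves are simultaneous. As in \cite{FGN}, we deal with discrete equilibria that are
Lipschitz uniformly in $h$. We construct an explicit family of $C^\infty$
two-player games on which the worst-case error of every such scheme is at least
$c_0h$, whether it is measured in the value functions, in the strategies, or by
$\epsilon$ (Theorem \ref{th:main}). A variant of the family has payoffs that are
strongly concave in each player's own control. For it the three bounds are $c_0h$,
$c_0h$ and $c_0h^2$.

The reason is the following. The first-order conditions of one step see the value
functions $V_i$ only through their gradients at the arrival point. Second-order
accuracy also requires the numbers $g^TD^2V_i\,g$, where $g$ is the velocity of the
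state. With one player, the adjoint equation expresses this number through the
gradient and the local data. With several players, the adjoint equations contain
the derivatives of the opponents' strategies, as observed by Starr and Ho
\cite{SH}, and these derivatives depend on distant data. We turn this observation
into a general obstruction for control-affine games (Theorem \ref{th:tangent}).
Our calculations are in the spirit of the modified equation method \cite{WH}. We
carry them out in weak form, because the discrete equilibria are only Lipschitz.

The paper is organized as follows. In Section 2 we describe the games and the class
of schemes. Section 3 contains the general obstruction, and Section 4 the lower
bounds. In Section 5 we show that the standard schemes attain those bounds, we
apply the obstruction to a pollution game, and we compare with the one-player case.
Section 6 discusses the scope of the results.

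\section{Model problem and preliminaries}

Player $i$, $i=1,\dots,N$, chooses a control $u_i$ in a compact interval $\U_i$ of
positive length in order to maximize
\begin{equation}\label{game}
W_i=\int_0^\infty e^{-\rho t}f_i(x,u)\,dt,\qquad \dot x=g(x,u),\quad x(0)=x_0\in\V .
\end{equation}
Here $\rho>0$, $u=(u_i,u_{-i})\in\U=\U_1\times\dots\times\U_N$, and $\V\subset\R^n$
is an open convex set that trajectories do not leave. We assume that $g$ and $f_i$
are $C^\infty$, and that they and each of their derivatives are bounded within
distance one of $\V\times\U$. In particular they are bounded and Lipschitz, which
are the hypotheses H1--H4 of \cite{FGN}. We denote by $L_g$ the Lipschitz constant
of $g$. For Lipschitz strategies $\phi:\V\to\U$, we write $W_i(\phi,x_0)$ for the
payoff obtained with $u(t)=\phi(x(t))$.

Given bounded $C^1$ functions $V=(V_1,\dots,V_N)$, let
$$
\cH_i(x,u)=f_i(x,u)+\nabla V_i(x)\cdot g(x,u)-\rho V_i(x).
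$$
Along any trajectory we have
\begin{equation}\label{identity}
W_i=V_i(x_0)+\int_0^\infty e^{-\rho t}\cH_i(x(t),u(t))\,dt .
\end{equation}
This gives the usual verification theorem: Lipschitz strategies $\phi$ form a
Markovian Nash equilibrium, with value functions $V$, if
\begin{equation}\label{HJB}
0=\cH_i(x,\phi(x))=\max_{u_i\in\U_i}\cH_i(x,u_i,\phi_{-i}(x)),\qquad x\in\V,\quad i=1,\dots,N .
\end{equation}

We now describe the discrete-time games. Let $S\subset L^\infty(0,1)$ be a
finite-dimensional space that contains the constants, with the supremum norm
$\|\cdot\|$. We write $\av{w}=\int_0^1w(\tau)\,d\tau$. A \emph{plan} for player $i$
is an element of
$$
\A_i=\{a_i\in S:\ a_i(\tau)\in\U_i\ \mbox{a.e.}\}.
$$
It represents the control used during one step. We put
$\A=\A_1\times\dots\times\A_N$ and identify $\U$ with the set of constant plans.

\begin{definition}\label{def:scheme}
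A scheme consists of a space $S$, a weight $\ell\in S$ with $\av{\ell}=1$, and a rule
that assigns to each game and each small $h>0$ a discount factor
$\beta_h=1-\rho h+h^2b_h$ and functions of $(x,a)\in\V\times\A$,
\begin{align*}
G_h(x,a)&=\av{g(x,a)}+h\gamma_h(x,a),\\
F_{i,h}(x,a)&=\av{f_i(x,a)}+h\kappa_{i,h}(x,a),\\
\Phi_{i,h}(x,a)&=\Pi_i\bigl(\av{\ell a_i}+h\pi_{i,h}(x,a)\bigr),
\end{align*}
where $\Pi_i$ is the projection onto $\U_i$. We require two properties.
\begin{enumerate}
\item[S1] (Consistency.) The functions $\gamma_h,\kappa_{i,h},\pi_{i,h}$ are bounded
in $C^1$ uniformly in $h$. As $h\to0$ they converge in $C^1$ on compact sets to
limits $\gamma,\kappa_i,\pi_i$, and $b_h$ converges to a limit $b$.
\item[S2] (Locality.) Suppose that two games have the same $\rho$ and $\U$, and the
same $g,f_1,\dots,f_N$ on $\Omega\times\U$ for an open set $\Omega$. Then they have
the same $b$, and the same $\gamma,\kappa_i,\pi_i$ on $\Omega\times\A$.
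\end{enumerate}
\end{definition}

In one step the state moves from $x$ to $x+hG_h(x,a)$ and player $i$ receives
$hF_{i,h}(x,a)$. The function $\Phi_{i,h}$ converts plans into a control for the
differential game. We assume that the discrete dynamics preserves $\V$. In the
two-player games constructed below this is automatic for small $h$, because $g$
points strictly inwards.

The following will be called the \emph{standard schemes}. In all of them
$\pi_{i,h}=0$ and $\ell$ is arbitrary.
\begin{enumerate}
\item The Euler scheme of \cite{FGN}. Here $S=\R$, $G_h=g$, $F_{i,h}=f_i$ and
$\beta_h=1-\rho h$.
\item A Runge--Kutta method with coefficients $\alpha_{jl}$, nodes
$\tau_j=\sum_l\alpha_{jl}$ and weights $\omega_j>0$ of sum one. The space $S$
consists of the constants, or of the step functions on consecutive intervals of
lengths $\omega_j$. If $a^j$ is the value of $a$ on the $j$-th interval and
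$x^j=x+h\sum_l\alpha_{jl}g(x^l,a^l)$, then
$$
G_h=\sum_j\omega_jg(x^j,a^j),\qquad
F_{i,h}=\sum_j\omega_je^{-\rho\tau_jh}f_i(x^j,a^j),\qquad \beta_h=e^{-\rho h}.
$$
\item Exact integration, with any $S$. If $x(t)$ starts at $x$ and is driven by
$u(t)=a(t/h)$, then $x+hG_h=x(h)$,
$hF_{i,h}=\int_0^he^{-\rho t}f_i(x(t),u(t))\,dt$ and $\beta_h=e^{-\rho h}$.
\end{enumerate}
These schemes are smooth in $(h,x,a)$ up to $h=0$ and use only data within distance
$O(h)$ of $x$, so S1 and S2 hold. Every linear functional on $S$ that reproduces
constants has the form $\av{\ell\,\cdot}$. An example is the initial value of a
polynomial plan.

\begin{definition}
A discrete equilibrium is a map $a^h:\V\to\A$ together with bounded functions
$V_h=(V_{1,h},\dots,V_{N,h})$ such that, for all $x$ and $i$,
\begin{equation}\label{Bellman}
V_{i,h}(x)=\max_{a_i\in\A_i}\Bigl\{hF_{i,h}(x,a_i,a^h_{-i}(x))
+\beta_hV_{i,h}\bigl(x+hG_h(x,a_i,a^h_{-i}(x))\bigr)\Bigr\},
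\end{equation}
and the maximum is attained at $a^h_i(x)$. Its strategies are
$\phi^h_i(x)=\Phi_{i,h}(x,a^h(x))$. The equilibrium is $L_s$-Lipschitz if all the
maps $a_i^h$ and $\phi_i^h$ have Lipschitz constant at most $L_s$.
\end{definition}

For the Euler scheme $a^h=\phi^h$, and this is the Lipschitz hypothesis of
\cite{FGN}. The \emph{Nash gap} of $L_s$-Lipschitz strategies $\phi$ is
$$
\epsilon(\phi)=\sup\bigl\{W_i(\psi_i,\phi_{-i},x)-W_i(\phi,x)\bigr\}\ge0,
$$
where the supremum is over $i$, $x\in\V$ and the $2L_s$-Lipschitz maps
$\psi_i:\V\to\U_i$. Restricting the deviations in this way makes our lower bounds
stronger. In this notation \cite[Theorem 4]{FGN}, used with the constant $2L_s$,
says that $L_s$-Lipschitz equilibria of the Euler scheme satisfy
\begin{equation}\label{FGNbound}
\epsilon(\phi^h)\le Ch\qquad\mbox{if }\rho>L_g(1+2NL_s).
\end{equation}

We need some facts about weak limits on an open set $\Omega$. We write $w_h\wto w$
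if $w_h\to w$ as distributions and, on each compact subset of $\Omega$, the $w_h$ are
bounded in $L^\infty$ for small $h$. Maps $P_h=\mathrm{id}+hZ_h$ are \emph{near the
identity} if the $Z_h$ are bounded and Lipschitz uniformly in $h$. After extending
$Z_h$ to $\R^n$, and for small $h$, such a map is a bi-Lipschitz homeomorphism with
Jacobian $1+O(h)$, and its inverse is also near the identity. Both preserve null
sets.

\begin{proposition}\label{pr:weak}
Let $P_h$ be near the identity.
\begin{enumerate}
\item[(i)] If $w_h\wto w$, and $k_h$ converges locally uniformly to a continuous
function $k$, then $k_h\,(w_h\circ P_h)\wto kw$.
\item[(ii)] Let the functions $v_h$ and the vector fields $Y_h$ be uniformly bounded
and uniformly Lipschitz, with locally uniform limits $v$ and $Y$. Then
$\nabla v_h\wto\nabla v$ and, if $0<\delta_h\le h$,
$$
\delta_h^{-1}\bigl(v_h\circ(P_h+\delta_hY_h)-v_h\circ P_h\bigr)\wto Y\cdot\nabla v .
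$$
\end{enumerate}
\end{proposition}
\begin{proof}
For a test function $\zeta$, a change of variables gives
$$
\int\zeta k_h\,(w_h\circ P_h)=\int\bigl((\zeta k_h)\circ P_h^{-1}\bigr)(1+O(h))\,w_h .
$$
The factor multiplying $w_h$ tends to $\zeta k$ in $L^1$, which proves (i). The first
claim in (ii) follows by integration by parts. By Rademacher's and Fubini's
theorems, the quotient in (ii) equals
$\int_0^1Y_h\cdot(\nabla v_h)\circ(P_h+\lambda\delta_hY_h)\,d\lambda$ almost
everywhere. We apply (i) for each $\lambda$ and use dominated convergence.
\end{proof}

For a discrete equilibrium we put $T_h(x)=x+hG_h(x,a^h(x))$. Suppose that $a^h$ and
$V_h$ are uniformly Lipschitz. Then $T_h$ is near the identity, so $V_h$ is
differentiable at $T_h(x)$ for almost every $x$. At such a point we can differentiate
in \eqref{Bellman}. With $p_i=\beta_h\nabla V_{i,h}(T_h(x))$ we obtain
\begin{equation}\label{FOC}
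\bigl\langle w\,(\partial_{u_i}f_i+p_i\cdot\partial_{u_i}g)(x,a^h)\bigr\rangle
+hK_{i,h}[w]\le0,\qquad w\in\A_i-a_i^h(x),
\end{equation}
where
\begin{equation}\label{K}
K_{i,h}[w]=\partial_{a_i}\kappa_{i,h}(x,a^h)[w]+p_i\cdot\partial_{a_i}\gamma_h(x,a^h)[w]=O(\|w\|).
\end{equation}
If $a_i^h(x)$ is interior to $\A_i$, then \eqref{FOC} is an equality for all $w\in S$.

\section{Discrete-time approximation analysis}

In this section the dynamics is control-affine, $g(x,u)=g_0(x)+\sum_ju_jg_j(x)$, and
$\Omega$ is an open ball with closure in $\V$.

\begin{definition}\label{def:regular}
A solution $(\phi,V)$ of \eqref{HJB} is regular on $\Omega$ if, in a neighborhood of
$\overline\Omega$, it is $C^\infty$, $\phi(x)$ is interior to $\U$, and the matrix
$J_{ij}(x)=\partial_{u_j}\partial_{u_i}f_i(x,\phi(x))$ is invertible.

A scheme approximates $(\phi,V)$ beyond first order on $\Omega$, along a sequence
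$h\to0$, if there are discrete equilibria such that $a^h$ and $V_h$ are uniformly
Lipschitz on $\Omega$, $a^h\to\phi$ uniformly on $\Omega$, and
$\sup_\Omega|V_h-V|=o(h)$.
\end{definition}

\begin{remark}
Iteration of \eqref{Bellman} gives
\begin{equation}\label{series}
V_{i,h}(x)=h\sum_{j\ge0}\beta_h^jF_{i,h}\bigl(T_h^jx,a^h(T_h^jx)\bigr).
\end{equation}
For an $L_s$-Lipschitz equilibrium, the Lipschitz constant of $T_h$ is at most
$1+hL_g(1+NL_s)+O(h^2)$. Hence the Lipschitz bound on $V_h$ is automatic under the
condition $\rho>L_g(1+NL_s)$ of \cite{FGN}.
\end{remark}

The next proposition says that accuracy beyond first order forces the equilibrium to
satisfy an additional differential equation.

\begin{proposition}\label{pr:extra}
Let $(\phi,V)$ be regular on $\Omega$, and let a scheme approximate it beyond first
order on $\Omega$ along some sequence. Then, with $g=g(x,\phi(x))$,
\begin{equation}\label{extra}
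g^TD^2V_i(x)\,g=\Lambda_i\bigl(x,\phi(x),V(x),DV(x)\bigr),\qquad x\in\Omega,\quad i=1,\dots,N .
\end{equation}
The functions $\Lambda_i$ are determined by the scheme, $\rho$, $\U$ and the
restrictions of $g,f_1,\dots,f_N$ to $\Omega\times\U$.
\end{proposition}
\begin{proof}
All estimates are on compact subsets of $\Omega$, and for $h$ so small that the plans
$a^h$ are interior. Let
$$
e_i=V_{i,h}-V_i,\qquad d=\av{a^h}-\phi,\qquad \tilde a=a^h-\av{a^h}.
$$
We first take $w=(J\tilde a)_i$ in \eqref{FOC}. Since $\av{w}=0$, the term
$\av{w}\,p_i\cdot g_i(x)$ vanishes. Moreover,
$\partial_{u_i}f_i(x,a^h)=\partial_{u_i}f_i(x,\av{a^h})+(J\tilde a)_i+o(1)\|\tilde a\|$.
Summing over $i$ we get
$\av{|J\tilde a|^2}\le o(1)\|\tilde a\|^2+Ch\|\tilde a\|$. All norms on $S$ are
equivalent, so $\tilde a=O(h)$.

By Taylor's formula and S1,
$$
hF_{i,h}(x,a)+\beta_hV_i(x+hG_h(x,a))=V_i(x)+h\av{\cH_i(x,a)}+h^2R_{i,h}(x,a),
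$$
where $R_{i,h}$ converges in $C^1$. On constant plans its limit is
$$
R_i(x,u)=\kappa_i+\nabla V_i\cdot\gamma+bV_i-\rho\nabla V_i\cdot g(x,u)
+\tfrac12\,g(x,u)^TD^2V_i\,g(x,u).
$$
Put $r_i=R_i(x,\phi(x))$ and $s_i=\partial_{u_i}R_i(x,\phi(x))$. The expression
maximized in \eqref{Bellman} is
\begin{equation}\label{stage}
V_i(x)+h\av{\cH_i(x,a)}+h^2R_{i,h}(x,a)+\beta_he_i(x+hG_h(x,a)).
\end{equation}
By \eqref{HJB}, and because $\phi$ is interior,
\begin{equation}\label{HJ2}
\cH_i(x,\phi(x))=0,\qquad \partial_{u_i}\cH_i(x,\phi(x))=0 .
\end{equation}

We differentiate \eqref{stage} with respect to $a_i$ in the direction $w=1$. We have
$\partial_{a_i}G_h(x,a^h)[1]=g_i(T_hx)+hk_h(x)$, where $k_h$ converges uniformly to a
continuous limit. Also $\nabla e_i\wto0$. With $m_i=g_i\cdot\nabla e_i$,
Proposition \ref{pr:weak} and \eqref{HJ2} give, almost everywhere,
\begin{equation}\label{linFOC}
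\beta_h\,m_i\circ T_h+(Jd)_i=-hs_i+h\,t_{i,h}+O(|d|^2),\qquad t_{i,h}\wto0 .
\end{equation}
In particular $m_i\to0$ in $L^\infty$. Let $\xi$ be Lipschitz, with support in a fixed
compact set. Changing variables and integrating by parts, we find
\begin{align}
\int\xi\,(m_i\circ T_h)&=-\int e_i\operatorname{div}\bigl((\xi\circ T_h^{-1})g_i\bigr)
+O\bigl(h\|\xi\|_\infty\|m_i\|_\infty\bigr)\nonumber\\
&=o(h)\,\|\xi\|_{W^{1,\infty}} .\label{parts}
\end{align}
Let $\zeta$ be a test function. We multiply \eqref{linFOC} by $\xi=\zeta^2(Jd)_i$,
which is bounded in $W^{1,\infty}$ and tends to zero uniformly. After integrating and
summing over $i$, we get
$$
\int\zeta^2|Jd|^2\le o(h)+o(1)\int\zeta^2|d|^2 .
$$
Thus $|d|^2=o(h)$ in $L^1_{\rm loc}$. Now \eqref{linFOC} and \eqref{parts}, with a
fixed $\xi$, show that
\begin{equation}\label{dlimit}
d/h\to-J^{-1}s\quad\mbox{as distributions.}
\end{equation}

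Next we evaluate \eqref{stage} at $a^h$. This gives
$$
e_i-\beta_he_i\circ T_h=h\,\partial_u\cH_i\,d+h^2r_i+O(h|d|^2)+o(h^2),
$$
where $\partial_u\cH_i$ is the row of derivatives with respect to all the controls at
$(x,\phi(x))$. By a change of variables, the integral of the left-hand side against
$\zeta$ is $O(h\|e_i\|_\infty)=o(h^2)$. Dividing by $h^2$ and using \eqref{dlimit},
we conclude that
\begin{equation}\label{compat}
r_i=\partial_u\cH_i\,J^{-1}s\qquad\mbox{in }\Omega .
\end{equation}

It remains to identify the second derivatives in \eqref{compat}. We write $\equiv$ for
equality up to a function of $(x,\phi,V,DV)$ that is determined by the scheme and the
data on $\Omega$. By S2,
$$
r_i\equiv\tfrac12\,g^TD^2V_i\,g,\qquad s_i\equiv g_i^TD^2V_i\,g .
$$
Differentiation of the two identities \eqref{HJ2} in the direction $g$ gives
\begin{equation}\label{adjoint}
\partial_u\cH_i\,D\phi\,g+g^TD^2V_i\,g\equiv0,\qquad (J\,D\phi\,g)_i+g_i^TD^2V_i\,g\equiv0 .
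\end{equation}
Therefore $J^{-1}s\equiv-D\phi\,g$ and $\partial_u\cH_i\,J^{-1}s\equiv g^TD^2V_i\,g$.
Equation \eqref{compat} now reads $\frac12g^TD^2V_i\,g\equiv g^TD^2V_i\,g$, which is
\eqref{extra}.
\end{proof}

\begin{theorem}\label{th:tangent}
Consider two control-affine games with the same $\rho$ and $\U$, whose data coincide
on $\Omega\times\U$. Let $(\phi,V)$ and $(\hat\phi,\hat V)$ be equilibria of the first
and the second game, both regular on $\Omega$. Assume that, at some $x_0\in\Omega$,
$$
\phi=\hat\phi,\qquad DV=D\hat V,\qquad g^TD^2(\hat V_i-V_i)\,g\ne0\quad\mbox{for some }i .
$$
Then no scheme approximates both equilibria beyond first order on $\Omega$.
\end{theorem}
\begin{proof}
By \eqref{HJ2} we also have $V(x_0)=\hat V(x_0)$. The right-hand sides of
\eqref{extra} for the two equilibria are then equal at $x_0$, while the left-hand
sides are not.
\end{proof}

\begin{remark}
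With one player $\partial_u\cH_1=0$, so the first relation in \eqref{adjoint} shows
that the situation of Theorem \ref{th:tangent} cannot occur. The same is true of
two-player zero-sum games. The obstruction comes from the marginal effects
$\partial_{u_j}\cH_i$, $j\ne i$, of each player on the others.
\end{remark}

\section{Lower bounds for the Nash gap}

We now construct games for which we can bound $\epsilon$ from below, without assuming
that the discrete equilibria converge. Let $N=2$, $\U_1=\U_2=[-1,1]$ and
$$
\V=\{x=(y,z):\ y>0,\ |z|<3+2y\}.
$$
Fix $\rho>0$ and $\sigma\ge0$. For $\theta\in\{1,2,3,4\}$ and $c\in[-2,2]$, the game
$\Gamma_{\theta,c}$ has dynamics
$$
\dot y=1,\qquad \dot z=\eta(y)u_1,
$$
and running payoffs
\begin{equation}\label{example}
f_1=u_1u_2-\frac\sigma2(u_1+u_2)^2-\frac\theta2\chi(y)(z-c)^2,\qquad
f_2=-\frac12(u_1+u_2)^2 .
\end{equation}
The function $\eta$ is smooth, with $0\le\eta\le1$, $|\eta'|\le1$, $\eta=1$ for
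$y\le2$ and $\eta=0$ for $y\ge4$. Hence $L_g=1$. The function $\chi\ge0$ is smooth,
not identically zero, and supported in $[1,2]$. Each $f_i$ is concave in $u_i$, and
both are strongly concave if $\sigma>0$. For $\sigma=0$ one may think of player 1 as
selling at rate $u_1$, at a price $u_2$ set by player 2, and paying later a convex cost
on the total amount sold.

Let
$$
X(y)=\int_y^\infty e^{-\rho(t-y)}\chi(t)\,dt,\qquad q(y,z)=\theta X(y)(z-c).
$$
Then $X'=\rho X-\chi$, $X=0$ for $y\ge2$, and $\eta X=X$. We fix $\chi$ so small that
$|q|\le1/4$ and $|\nabla q|\le1/4$ in $\V$ for all $\theta$ and $c$. Put
\begin{equation}\label{exact}
\phi=(-q,q),\qquad V_1=-\frac\theta2X(y)(z-c)^2,\qquad V_2=0 .
\end{equation}
Then $\cH_1=u_1(u_2-q)-\frac\sigma2(u_1+u_2)^2$ and $\cH_2=f_2$. Thus \eqref{HJB} holds
and $\phi$ is a smooth Markovian Nash equilibrium. It is regular for every
$\sigma\ge0$, since $\det J=1$.

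Our first step is to show that Lipschitz discrete equilibria have no other possible
limit.

\begin{proposition}\label{pr:conv}
Fix a scheme, and let $(a^h,V_h)$ be $L_s$-Lipschitz discrete equilibria of
$\Gamma_{\theta,c}$ along a sequence $h\to0$. Then the $V_h$ are uniformly bounded and
uniformly Lipschitz for small $h$. Moreover, $a^h\to\phi$, $\phi^h\to\phi$ and
$V_h\to V$ uniformly on bounded sets.
\end{proposition}
\begin{proof}
The Lipschitz constant of $T_h$ is at most $1+Ch$ on $\V$, and at most $1+Ch^2$ on the
invariant set $\V\cap\{y\ge4\}$. Every orbit enters this set within $5/h$ steps. So
$T_h^j$ has Lipschitz constant at most $C(1+Ch^2)^j$, and \eqref{series} gives the
bounds on $V_h$.

Write $a=a^h(x)$ and $p_h=\beta_h\eta\,(\partial_zV_{1,h})\circ T_h$. The conditions
\eqref{FOC} are
\begin{align}
\av{w\,(a_2-\sigma(a_1+a_2)+p_h)}+hK_{1,h}[w]&\le0,\qquad w\in\A_1-a_1,\label{F1}\\
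-\av{w\,(a_1+a_2)}+hK_{2,h}[w]&\le0,\qquad w\in\A_2-a_2 .\label{F2}
\end{align}
The choice $w=-a_1-a_2$ in \eqref{F2} gives $a_1+a_2=O(h)$. Then \eqref{F1} becomes
\begin{equation}\label{VI}
\av{w\,(p_h-a_1)}\le Ch\|w\|,\qquad w\in\A_1-a_1 .
\end{equation}
Let $\Pi$ be the projection onto $[-1,1]$. For $w=\Pi p_h-a_1$ we have
$w\,(p_h-a_1)\ge w^2$, so that $a_1=\Pi p_h+O(h)$. Since $p_h$ does not depend on
$\tau$, both plans are constant up to $O(h)$. This holds for almost every $x$, and by
continuity for every $x$.

By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along
which $a^h\to(u,-u)$ and $V_{1,h}\to v$, where $u$ and $v$ are bounded Lipschitz real
functions. Proposition \ref{pr:weak} gives $p_h\wto p=\eta v_z$. Passing to the limit in
\eqref{VI}, we get $(\hat u-u)(p-u)\le0$ almost everywhere for each $\hat u\in[-1,1]$.
That is, $u=\Pi p$. The limit of the Bellman equation
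$h^{-1}(\beta_hV_{1,h}\circ T_h-V_{1,h})=-F_{1,h}$ is
$$
v_y+up-\rho v=u^2+\frac\theta2\chi(y)(z-c)^2 .
$$
Now $up-u^2=(|p|-1)^+$. Therefore $e=v-V_1$ satisfies, almost everywhere,
$$
e_y-\rho e+(|p|-1)^+=0,\qquad \eta e_z=p+q .
$$
Consider the Lipschitz function $u^*=\operatorname{sign}(u)(2|u|-1)^+$. It vanishes where
$|p|\le1/2$, it has the sign of $p$ elsewhere, and $|u^*|=1$ where $|p|\ge1$. Since
$|q|\le1/4$, we have $(|p|-1)^+\le u^*(p+q)$. Hence
$$
e_y-\rho e\ \le\ 0\ \le\ e_y+\eta u^*e_z-\rho e\qquad\mbox{a.e.}
$$
Flows of Lipschitz vector fields preserve null sets. It follows that $\exp(-\rho t)\,e$
is nonincreasing along the trajectories of $(1,0)$ and nondecreasing along those of
$(1,\eta u^*)$. This holds for almost every initial point, and then for all of them by
continuity. As $e$ is bounded, letting $t\to\infty$ gives $e\ge0$ and $e\le0$. Thus
$v=V_1$ and $u=\Pi(-q)=-q$, and the whole sequence converges. Finally,
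$\phi^h\to\phi$ because $\av{\ell}=1$, and $V_{2,h}=O(h)$ by \eqref{series}.
\end{proof}

In the rest of the section
$$
\Omega=(0,1)\times(-1,1),\qquad \cL=\partial_y-\rho .
$$
On $\Omega$ we have $\chi=0$ and $\eta=1$, so all the games $\Gamma_{\theta,c}$ have the
same data there. We also have, in $\Omega$,
\begin{equation}\label{onOmega}
\cL q=0,\qquad \cL V_1=0,\qquad q_{zz}=0,\qquad \nabla V_1=(\rho V_1,-q).
\end{equation}
A \emph{local term} is a function on $\Omega$ of the form
$$
\Lambda(x)=M_0(x,q(x))+M_1(x,q(x))\,V_1(x),
$$
where $M_0$ and $M_1$ are continuous on $\Omega\times[-1,1]$ and are determined by the
scheme, $\rho$ and $\sigma$. In particular, they do not depend on $\theta$, on $c$, or on
the discrete equilibria. The next proposition separates the leading error into local
terms and terms that are the same for all schemes.

\begin{proposition}\label{pr:expansion}
There are local terms $\Lambda_1,\Lambda_2,\Lambda_3$ such that, under the hypotheses of
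Proposition \ref{pr:conv} and in the sense of distributions on $\Omega$,
\begin{align}
h^{-1}\cL V_{1,h}&\to-\tfrac12q^2q_z+\Lambda_1,\label{limV}\\
h^{-1}\cL\phi_2^h&\to qq_z^2-\rho qq_z-\partial_z\Lambda_1+\cL\Lambda_2 .\label{limphi}
\end{align}
Moreover, $h^{-1}(\phi_1^h+\phi_2^h)\wto\Lambda_3$.
\end{proposition}
\begin{proof}
We denote by $\cT$ any sequence of functions that converges to a local term in the sense
$\wto$. By Proposition \ref{pr:weak}, this class is stable under composition with maps
near the identity. It is also stable under multiplication by functions that converge
uniformly to a constant or to $\pm q$. Write $v=V_{1,h}$, $u_h=\av{a_1^h}$ and
$q_h=\av{a_2^h}$. Then $u_h\to-q$ and $q_h\to q$.

For small $h$ the plans are interior on $\Omega$, so \eqref{F1} and \eqref{F2} are
equalities. For $w=1$ and $w=\ell$ we have $K_{i,h}[w]=\cT$. This follows from
\eqref{K}, S1, S2 and Proposition \ref{pr:weak}, because $a^h\to(-q,q)$,
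$\nabla v\wto(\rho V_1,-q)$ and $\nabla V_{2,h}\wto0$. For these two choices of $w$ we
obtain
\begin{equation}\label{twoFOC}
\av{w\,(a_1^h+a_2^h)}=h\cT,\qquad \av{w\,a_2^h}+\beta_hv_z\circ T_h=h\cT .
\end{equation}
The projections in $\Phi_{i,h}$ are inactive for small $h$. Consequently,
\begin{equation}\label{readout}
\phi_1^h+\phi_2^h=h\cT,\qquad \phi_2^h=q_h+h\cT ,
\end{equation}
which proves the last claim.

For $0\le\lambda\le1$ let $P_\lambda(x)=(y+h,z+\lambda hu_h(x))$. Since
$T_h=P_1+h^2\gamma_h(\cdot,a^h)$ and $u_h$ is uniformly Lipschitz,
$$
T_h^{-1}P_\lambda(x)=\bigl(y,z-(1-\lambda)hu_h(x)\bigr)+O(h^2).
$$
By Proposition \ref{pr:weak}(ii),
$h^{-1}(q_h-q_h\circ T_h^{-1}P_\lambda)\wto-(1-\lambda)qq_z$. We take $w=1$ in the second
identity of \eqref{twoFOC} and compose it with $T_h^{-1}P_\lambda$. The result is
\begin{equation}\label{key}
q_h+\beta_hv_z\circ P_\lambda=h\bigl(-(1-\lambda)qq_z+\cT\bigr).
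\end{equation}
Here $\cT$ is bounded uniformly in $\lambda$, and its limit does not depend on $\lambda$.

We turn to the Bellman equation. The plans are constant up to $O(h)$ and their sum is
$O(h)$, so $F_{1,h}(x,a^h)=u_hq_h+h\cT$. Proposition \ref{pr:weak}(ii), with
$\delta_h=h^2$, gives $v\circ T_h=v\circ P_1+h^2\cT$. Also,
$v\circ P_1=v\circ P_0+hu_h\int_0^1v_z\circ P_\lambda\,d\lambda$ almost everywhere.
Therefore
\begin{align}
v-\beta_hv\circ P_0&=hu_h\int_0^1\bigl(q_h+\beta_hv_z\circ P_\lambda\bigr)\,d\lambda+h^2\cT\nonumber\\
&=h^2\bigl(\tfrac12q^2q_z+\cT\bigr).\label{defect}
\end{align}
The map $P_0$ is a translation. Applying Taylor's formula to the test function, we have
in the sense of distributions
$$
\beta_hv\circ P_0-v=h\cL v+h^2\bigl(\tfrac12v_{yy}-\rho v_y+bv\bigr)+o(h^2).
$$
The expression in parentheses tends to $(b-\rho^2/2)V_1$, which is a local term. Together
with \eqref{defect}, this proves \eqref{limV}.

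Finally, \eqref{readout} and \eqref{key} with $\lambda=0$ give
$$
\phi_2^h=-\beta_hv_z\circ P_0+h(-qq_z+\cT).
$$
We apply $h^{-1}\cL$. Translations commute with derivatives, and a translation that tends
to the identity does not change a limit of distributions. So \eqref{limphi} follows from
\eqref{limV} and the identities $\partial_z(\frac12q^2q_z)=qq_z^2$ and
$\cL(qq_z)=\rho qq_z$.
\end{proof}

The quantity $\cL\phi_2^h$ measures how the discounted price changes with time. The
following proposition shows that player 1 can profit from such a change.

\begin{proposition}\label{pr:gap}
Let $\varphi=(\varphi_1,\varphi_2)$ be $L_s$-Lipschitz strategies in $\Gamma_{\theta,c}$
with $|\varphi_1|\le1/2$ on $\Omega$, and let $\zeta\in C_c^\infty(\Omega)$. Put
$\epsilon=\epsilon(\varphi)$, $m=\varphi_1+\varphi_2$ and
$Z=\zeta_y+\rho\zeta+\varphi_1\zeta_z$. Then
\begin{equation}\label{gapineq}
\Bigl|\int\zeta\,\cL\varphi_2+\sigma\int m\bigl(Z-\tfrac12m\zeta_z\bigr)\Bigr|
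\le C\bigl(\epsilon+\sqrt{\sigma\epsilon}\bigr),
\end{equation}
where $C$ depends only on $\rho$, $L_s$ and a bound for $\|\zeta\|_{C^2}$.
\end{proposition}
\begin{proof}
The coordinate $z$ is frozen once $y\ge4$. Hence the payoff of any pair of Lipschitz
strategies is a Lipschitz function of the initial state. In the rectangle
$Q=(0,1)\times(-3,3)$, the function $W=W_1(\varphi,\cdot)$ satisfies almost everywhere
\begin{equation}\label{transport}
\cL W+\varphi_1(W_z+\varphi_2)-\tfrac\sigma2m^2=0 .
\end{equation}
Let $s=W_z+\varphi_2-\sigma m$ and $I=\int sZ$. Integration by parts gives
$\int W_z(\zeta_y+\rho\zeta)=\int\zeta_z\,\cL W$. With \eqref{transport}, this yields
$$
\int(W_z+\varphi_2)Z=-\int\zeta\,\cL\varphi_2+\frac\sigma2\int m^2\zeta_z .
$$
Thus the left-hand side of \eqref{gapineq} is $|I|$.

Let $\xi$ be $L_s$-Lipschitz, with compact support in $\Omega$ and $|\xi|\le1/2$. Then
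$\psi=\varphi_1+\xi$ is an allowed deviation, so $D=W_1(\psi,\varphi_2,\cdot)-W$
satisfies $D\le\epsilon$. Trajectories that start with $y\ge1$ or $|z|\ge2$ never meet
$\Omega$, so $D=0$ at those points. Subtracting the equations \eqref{transport} for the
two pairs of strategies, we get
$$
\cL D+\psi D_z+\xi s-\tfrac\sigma2\xi^2=0\qquad\mbox{in }Q .
$$
We multiply by $\mu=e^{2L_sy}$ and integrate by parts:
$$
\int_Q\mu\bigl(\xi s-\tfrac\sigma2\xi^2\bigr)
=\int_{-3}^3D(0^+,z)\,dz+\int_Q\mu\,(2L_s+\rho+\psi_z)\,D\le C\epsilon .
$$
The inequality holds because $0\le2L_s+\rho+\psi_z\le4L_s+\rho$. There is $\delta_0>0$,
depending only on the quantities in the statement, such that $\xi=\pm\delta Z/\mu$ is
allowed for $0<\delta\le\delta_0$. These choices give
$|I|\le C(\epsilon/\delta+\sigma\delta)$. Taking the infimum over $\delta$ proves
\eqref{gapineq}.
\end{proof}

We can now prove the main result of the paper.

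\begin{theorem}\label{th:main}
Fix $\rho>0$, $\sigma\ge0$, $L_s\ge1/2$ and the corresponding family $\Gamma_{\theta,c}$.
There is a constant $c_0>0$ with the following property. For every scheme in the sense of
Definition \ref{def:scheme}, and for each of the three inequalities
\begin{align}
\sup_\Omega|V_{1,h}-V_1|&\ge c_0h,\label{lowV}\\
\sup_\Omega|\phi^h_2-\phi_2|&\ge c_0h,\label{lowphi}\\
\epsilon(\phi^h)&\ge\begin{cases}c_0h&\mbox{if }\sigma=0,\\ c_0h^2&\mbox{if }\sigma>0,\end{cases}\label{loweps}
\end{align}
there are a game $\Gamma_{\theta,c}$ and $h_0>0$ such that the inequality holds for all
$h\le h_0$ and all $L_s$-Lipschitz discrete equilibria of that game.
\end{theorem}
\begin{proof}
Fix nonnegative functions $\alpha\in C_c^\infty(\Omega)$ and $\omega\in C_c^\infty(0,1)$,
neither identically zero. In the game $\Gamma_{\theta,c}$ we use the test function
$$
\zeta(y,z)=\alpha(y,z)\,\omega(\theta(z-c)),
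$$
whose $C^2$ norm is bounded independently of $\theta$ and $c$. For a sequence of
$L_s$-Lipschitz discrete equilibria with $h\to0$, define
$$
I_h^1=\int\zeta_z\,\cL V_{1,h},\qquad I_h^2=\int\zeta\,\cL\phi_2^h,\qquad
I_h^3=I_h^2+\sigma\int m\bigl(Z-\tfrac12m\zeta_z\bigr),
$$
with $m$ and $Z$ as in Proposition \ref{pr:gap} for $\varphi=\phi^h$. That proposition
applies for small $h$ by Proposition \ref{pr:conv}. Using it, \eqref{onOmega} and
integration by parts, we have
\begin{equation}\label{three}
\begin{gathered}
|I_h^1|\le C\sup_\Omega|V_{1,h}-V_1|,\qquad |I_h^2|\le C\sup_\Omega|\phi_2^h-\phi_2|,\\
|I_h^3|\le C\Bigl(\epsilon(\phi^h)+\sqrt{\sigma\epsilon(\phi^h)}\Bigr),
\end{gathered}
\end{equation}
where $C$ does not depend on the scheme, $\theta$ or $c$.

Fix $j\in\{1,2,3\}$. By Proposition \ref{pr:expansion}, $I_h^j/h$ converges to a number of
the form
$$
E(\theta,c)=\int_\Omega\bigl(qq_z^2\,\zeta+k\,qq_z\,\zeta
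+\Lambda\zeta+\Lambda'\zeta_y+\Lambda''\zeta_z\bigr).
$$
Here $k\in\{0,-\rho\}$, and $\Lambda,\Lambda',\Lambda''$ are local terms. For given $j$
they are determined by the scheme, so $E(\theta,c)$ is defined for all the parameters and
does not depend on the sequence of equilibria.

We integrate $E$ with respect to $c$. For fixed $(y,z)\in\Omega$ we use the variable
$r=\theta(z-c)$, which covers the support of $\omega$ as $c$ runs over $[-2,2]$. In the
variables $(y,z,r)$,
\begin{gather*}
q=Xr,\qquad q_z=\theta X,\qquad V_1=-\frac{Xr^2}{2\theta},\qquad |dc|=\frac{dr}\theta,\\
\zeta=\alpha\,\omega(r),\qquad \zeta_y=\alpha_y\,\omega(r),\qquad
\zeta_z=\alpha_z\,\omega(r)+\theta\alpha\,\omega'(r).
\end{gather*}
The first term in the integrand of $E$ is $\theta^2X^3r\,\alpha\,\omega(r)$. All the
others are combinations of $\theta^{-1}$, $1$ and $\theta$ with coefficients independent
of $\theta$. Hence
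$$
\theta^2\int_{-2}^2E(\theta,c)\,dc=\mathcal P(\theta),\qquad\theta=1,2,3,4,
$$
where $\mathcal P$ is a cubic polynomial with leading coefficient
$$
B=\int_\Omega\alpha X^3\,dy\,dz\ \int_0^1r\,\omega(r)\,dr>0 .
$$
The scheme affects only the other coefficients. Since
$$
\mathcal P(4)-3\mathcal P(3)+3\mathcal P(2)-\mathcal P(1)=6B,
$$
we have $|\mathcal P(\theta)|\ge3B/4$ for some $\theta$. For this $\theta$ there is $c$
with $|E(\theta,c)|\ge3B/256>B/100$.

In this game $|I_h^j|\ge Bh/100$ for all small $h$ and all $L_s$-Lipschitz discrete
equilibria. Otherwise there would be a sequence of them along which $I_h^j/h$ does not
tend to $E(\theta,c)$. The three inequalities now follow from \eqref{three}.
\end{proof}

\section{Examples}

\subsection{The standard schemes}

Theorem \ref{th:main} does not assert that an arbitrary scheme has Lipschitz equilibria.
We now show that the standard schemes do have them in our examples, and that they attain
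the orders in \eqref{lowV}--\eqref{loweps}.

\begin{proposition}\label{pr:exist}
For each standard scheme and all small $h$, the game $\Gamma_{\theta,c}$ has a
$\frac12$-Lipschitz discrete equilibrium such that $V_h-V=O(h)$ and $\phi^h-\phi=O(h)$
uniformly in $\V$. Its Nash gap is $O(h)$ if $\sigma=0$ and $O(h^2)$ if $\sigma>0$.
\end{proposition}
\begin{proof}
We look for $V_{1,h}=-\frac12A_h(y)(z-c)^2$ and $V_{2,h}=0$. A standard scheme advances
$y$ by exactly $h$. At the intermediate and final points of a step, $z-c$ is a linear
function of its initial value and of $a_1$. The payoff $F_{i,h}$ is a sum or an integral,
with positive weights, of values of $f_i$.

Consider the step from $(y,z)$ when $A_h(y+h)=A\in[0,1]$. The plan $a_2=-a_1$ is a best
reply for player 2. The objective of player 1 is a quadratic form in $(a_1,a_2,z-c)$ that
is concave in $a_1$. Take its gradient with respect to $a_1\in S$ for the $L^2$ product,
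divide by $h$, and put $a_2=-a_1$. The result is linear in $(a_1,z-c)$ and smooth in
$(h,y,A)$, and it equals $-a_1-\eta A(z-c)$ at $h=0$. For small $h$ it therefore vanishes
at
$$
a_1=-k(h,y,A)(z-c),\qquad k(0,y,A)=\eta(y)A,
$$
where $k$ is a smooth function with values in $S$. The resulting payoff of player 1 is
$-\frac12\mathcal A(h,y,A)(z-c)^2$. All the terms in this payoff are nonpositive, so
$\mathcal A\ge0$. Expansion in $h$ gives
$$
\mathcal A(h,y,A)=A+h\bigl(\theta\chi(y)-\rho A\bigr)+h^2\mathcal R(h,y,A),
$$
with $\mathcal R$ smooth. If $y\ge5/2$ and $A=0$, then $k=0$ and $\mathcal A=0$.

Define $A_h=0$ for $y\ge3$, and $A_h(y)=\mathcal A(h,y,A_h(y+h))$ for $y<3$. The function
$\theta X$, which takes values in $[0,1/4]$, satisfies this recursion with an error
$O(h^2)$ in $C^1$. We apply the discrete Gronwall lemma to the recursion and to its
derivative in $y$. This shows that $A_h$ stays in $[0,1]$ and that $A_h=\theta X+O(h)$ in
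$C^1$. The plans
$$
a_2^h=-a_1^h=k\bigl(h,y,A_h(y+h)\bigr)(z-c)
$$
then satisfy $a_2^h=q+O(h)$ in $C^1(\V)$. So they are admissible, and they form a
$\frac12$-Lipschitz discrete equilibrium with the stated errors.

The strategies are $\phi_2^h=-\phi_1^h=K(y)(z-c)$, where $K=\theta X+O(h)$ and $K=0$ for
$y\ge3$. Player 2 cannot gain by deviating. The payoff of player 1 in the differential
game is $W=-\frac12Y(y)(z-c)^2$, where
$$
Y'=\rho Y-\theta\chi+2K(\eta Y-K),\qquad Y=0\ \mbox{ for }y\ge3 .
$$
Hence $Y=\theta X+O(h)$ and $s=\phi_2^h+\eta W_z=O(h)$. We use \eqref{identity} with $W$ in
place of $V_1$. The gain from a control $u_1=\phi_1^h(x)+\xi$ is
$\int_0^\infty e^{-\rho t}(\xi s-\frac\sigma2\xi^2)\,dt$. It is at most
$2\|s\|_\infty/\rho$, and at most $\|s\|_\infty^2/(2\sigma\rho)$ if $\sigma>0$.
\end{proof}

\begin{remark}
Take $\sigma=0$, $L_s=1/2$ and $\rho>3$. All the hypotheses of \eqref{FGNbound} then hold
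for the equilibria of the Euler scheme just constructed. By Theorem \ref{th:main}, the
bound of \cite[Theorem 4]{FGN} is sharp for $C^\infty$ data, however large the discount
rate is. Each of the other standard schemes also has a Nash gap of exact order $h$ on some
game of the family.
\end{remark}

\subsection{A transboundary pollution problem}

Theorem \ref{th:tangent} applies to the two-region model of \cite{FM}, which is the first
test problem in \cite{FGN}. With stocks $x=(x_1,x_2)$ and emissions $u_i\in[0,A]$, its
data are
$$
g=Mx+u,\qquad M=\begin{bmatrix}-\nu-\mu&\nu\\ \nu&-\nu-\mu\end{bmatrix},\qquad
f_i=u_i\Bigl(A-\frac{u_i}2\Bigr)-\mathcal D_i(x).
$$
Here $A,\nu,\mu,\varphi$ are positive constants and the damage functions are
$\mathcal D_i=\frac\varphi2x_i^2$. We work in $\V=(-R,R)^2$ with $R>A/\mu$.

\begin{proposition}
Let $x_0\in\V$. There are two games of this form, with smooth damage functions equal to
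$\frac\varphi2x_i^2$ near $x_0$, and a smooth equilibrium of each, that satisfy the
hypotheses of Theorem \ref{th:tangent} on a ball around $x_0$. Hence no scheme
approximates both beyond first order on that ball.
\end{proposition}
\begin{proof}
Write $p_{ij}=\partial_{x_j}V_i$. If $-A<p_{ii}<0$, then $\phi_i=A+p_{ii}$. For the
quadratic damages, \eqref{HJB} becomes $\rho V_i=H_i(x,DV)$, where
$$
H_i=\tfrac12(A+p_{ii})^2+p_{ij}(A+p_{jj})+\nabla V_i\cdot Mx-\tfrac\varphi2x_i^2,\qquad j\ne i .
$$
At $x_0$ we prescribe $p_{ij}=p$ for all $i,j$, and $V_i(x_0)=H_i/\rho$. We choose
$p\in(-A,0)$ so that the first component $g^1=(Mx_0)_1+A+p$ of the velocity is not zero.
The Jacobian of $(H_1,H_2)$ with respect to $(p_{11},p_{21})$ is triangular, with
determinant $(g^1)^2$. Near the prescribed data the system can thus be solved analytically
for $\partial_{x_1}V$, and the Cauchy--Kovalevskaya theorem applies on the line
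$x_1=x_{0,1}$. Let $V$ be the local solution with data $V_i(x_0)+p(x_2-x_{0,2})$ on this
line. Let $\hat V$ be the local solution obtained by adding $\frac12(x_2-x_{0,2})^2$ to the
datum for $V_2$.

The two solutions have the same values and gradients at $x_0$. Let
$E_i=D^2(\hat V_i-V_i)(x_0)$, so that $(E_1)_{22}=0$ and $(E_2)_{22}=1$. Differentiating
the equations and subtracting, we get
$$
E_1g+p\,E_2\mathbf e_2=0,\qquad E_2g+p\,E_1\mathbf e_1=0,
$$
where $\mathbf e_1,\mathbf e_2$ is the canonical basis. The second component of the first
equation gives $(E_1)_{21}=-p/g^1$. Therefore
$$
g^TE_1g=-p\,\mathbf e_2^TE_2g=p^2(E_1)_{21}=-p^3/g^1\ne0 .
$$

To obtain global equilibria, write $V$ as its affine part at $x_0$ plus a remainder.
Multiply the remainder by a cutoff function at scale $\delta$ that equals one near $x_0$.
The first derivatives of the extended function are $p+O(\delta)$, so
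$\phi_i=A+\partial_{x_i}V_i$ lies in $(0,A)$ everywhere if $\delta$ is small. With
$$
\mathcal D_i=\tfrac\varphi2x_i^2+H_i(x,DV)-\rho V_i,
$$
condition \eqref{HJB} holds in all of $\V$, and the damages are unchanged near $x_0$. We do
the same with $\hat V$. Both equilibria are regular, since $J=-I$.
\end{proof}

\subsection{The one-player case}

We finally check that Definition \ref{def:scheme} does not by itself limit the order. The
following is a version, within our class, of the high-order convergence found by Falcone
and Ferretti \cite{FF}. It is included only for comparison.

\begin{proposition}
Let $N=1$, and let $(\phi,V)$ be a smooth solution of \eqref{HJB} with bounded derivatives.
Assume that $\phi$ stays away from the endpoints of $\U$ and that $\partial_u^2\cH_1$ is
bounded above by a negative constant. Use exact integration, polynomial plans of degree at
most $d$, and $\Phi_{1,h}(x,a)=a(0)$. Then $V_h-V=O(h^{2d+2})$ and
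$\phi^h-\phi=O(h^{d+1/2})$. If $\phi^h$ is Lipschitz, its Nash gap is $O(h^{2d+1})$.
\end{proposition}
\begin{proof}
The function $-\cH_1(x,u)$ lies between two positive multiples of $|u-\phi(x)|^2$. By
\eqref{Bellman}, $e=V-V_h$ satisfies
$$
e(x)=\min_{a\in\A}\Bigl\{-\int_0^h\exp(-\rho t)\,\cH_1(x(t),a(t/h))\,dt+\beta_h\,e(x(h))\Bigr\}.
$$
Let $u^*(t)$ be the optimal control from $x$. By Gronwall's lemma, for small $h$ the first
term in braces lies between two positive multiples of $h\av{|a-u^*(h\,\cdot)|^2}$. For the
Taylor polynomial $a^*$ of degree $d$ of $u^*(h\,\cdot)$, this term is $O(h^{2d+3})$. Hence
$0\le e\le Ch^{2d+2}$. For the plan $a^h(x)$ the same term is at most $e(x)$, so
$\|a^h(x)-a^*\|\le Ch^{d+1/2}$. As $a^*(0)=\phi(x)$, this is the bound for $\phi^h$. The
bound for the gap follows from \eqref{identity}.
\end{proof}

\section{Concluding remarks}

We have shown that, for uniformly Lipschitz discrete equilibria, the rate $\epsilon=O(h)$
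of \cite{FGN} is the best that a scheme satisfying S1 and S2 can guarantee on smooth games.
Two players and two state variables are enough for this. Strong concavity in each player's
own control does not remove the barrier: in the worst case the values and the strategies
are still at best first-order accurate, and the Nash gap is at least of order $h^2$. On our
examples Euler's method already attains all these orders.

The results concern discretization in time by a deterministic game with simultaneous moves.
They do not cover discrete equilibria whose Lipschitz constants blow up, nor the fully
discrete method with spatial interpolation. They also leave out sequential moves within a
step, random transitions, extrapolation in $h$, and corrections that use derivatives of the
computed strategies. The proof of Proposition \ref{pr:extra} suggests what such a method
has to supply in order to reach second order, namely the reaction $D\phi\,g$ of the players
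within one step.

\end{document}
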